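# Disparity-Based Trust in Distributed Bayesian Data Fusion: Sharp Conditions for Uniform Consistency and for Rejecting Biased Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network can try to shut out a faulty sensor by lowering the trust between sensors that disagree, but healthy sensors with different measurement models disagree too. This paper determines how fast trust may fall. We study Weighted Exponential Product (WEP) fusion with a finite parameter space, self-weights of at least one half, and a connected undirected network whose links recur within bounded time. The mutual trust of two neighbors is a positive nonincreasing function $\psi$ of the symmetrized Rényi divergence of order $\alpha$ between their estimates, with $r\psi(r)$ eventually monotone. A fault-free network is uniformly consistent for all light-tailed, persistently identifying measurement models if and only if $\int_1^\infty (r\psi(r))^\nu dr=\infty$. Here $\nu=0$ for $\alpha<1$, $\nu=1$ for $\alpha=1$, and $\nu$ is the network diameter $D$ for $\alpha>1$. For static Gaussian sensors with constant biases, healthy sensors are guaranteed, on every network, to discard the parameters they could discard alone if and only if $\alpha=\infty$ and $r\psi(r)\to0$. For $\psi(r)=(1+r)^{-\beta}$, both guarantees hold exactly when $\alpha=\infty$ and $1<\beta\le1+1/D$.**

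***Index Terms*— Bayesian Consistency, Distributed Data Fusion, Fault Rejection, Rényi Divergence**

## I. Introduction

In cooperative search and source localization, a single sensor often cannot identify the unknown parameter and must rely on its neighbors. The *Weighted Exponential Product* (WEP) rule lets it do so without counting common information twice. When the fusion weights are prescribed and bounded below on a sufficiently connected network, every local estimate converges to the truth [1]–[3]. The same coupling, however, lets one miscalibrated sensor mislead all the others.

Li, Zhou and Zhang [1] obtain the WEP weights from a trust matrix. They remark, without analysis, that faulty sensors might be rejected by trusting strongly dissenting sensors less. This suggestion conflicts with the purpose of cooperation, because the only sensor able to rule out a parameter is also a dissenter. If trust falls too quickly, its evidence never reaches the others. If trust falls too slowly, a faulty sensor keeps its influence. It is not evident that any decay rate avoids both failures.

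The closest results concern weights that decay with time. Molavi, Tahbaz-Salehi and Jadbabaie [4] prove learning when neighbors receive weights of a prescribed order $\lambda_k$ with $k\lambda_k\to\infty$. This has been extended to switching graphs under a stronger condition [5], and to heterogeneous aggregation rules [6]. Adaptive weights are used in [7] to separate agents with different true states. The algorithms in [8], [9] tolerate adversarial sensors, a stronger fault model than ours, by discarding extreme messages on graphs with enough redundancy. Interaction that fades with distance is familiar from opinion dynamics and flocking [10], [11], and influence that vanishes for large residuals from robust statistics [12].

In this paper, trust is a function $\psi$ of the Rényi disparity $r$ between two estimates. We give an exact integral test on $r\psi(r)$ for uniform consistency on undirected networks with recurring links. The test changes abruptly at the Kullback–Leibler order: below it any positive trust suffices, at it the test is the same for all graphs, and above it the test depends on the diameter. For static Gaussian sensors, we then show that rejecting constant biases requires the order $\infty$ and $r\psi(r)\to0$, and that these conditions suffice.

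The two requirements are compatible, but only outside the regime of [4]–[6]. Disparities can grow linearly in time, so the condition $k\lambda_k\to\infty$ corresponds to $r\psi(r)\to\infty$, which precludes fault rejection. Under the power laws that meet both requirements, a link may carry only a finite total weight over all time. Our proofs therefore follow the transport of evidence directly and do not rely on consensus.

## II. Background on Bayesian Data Fusion

Sensors $V=\{1,\dots,N\}$, $N\ge2$, move in a finite workspace $\mathcal X$ and estimate a parameter $\theta^*$ in a finite set $\Theta$. Let $\mathcal F_k$ be the history up to time $k$. A quantity indexed by $k$ is *predictable* if it is $\mathcal F_{k-1}$-measurable.

### A. Measurement Model

The location $x_k^i$ of sensor $i$ may be any predictable sequence. Given $\mathcal F_{k-1}$, a healthy sensor draws $z_k^i$ from its model $p^i(\cdot|\theta^*,x_k^i)$. Define the log-likelihood ratio and its mean,

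$$\ell_k^i(\theta)=\log\frac{p^i(z_k^i|\theta^*,x_k^i)}{p^i(z_k^i|\theta,x_k^i)},\qquad K_k^i(\theta)=\mathbb E[\ell_k^i(\theta)|\mathcal F_{k-1}].$$

**Assumption II.1** (Light tails and persistent identification). *All sensors are healthy, and:*

(i) *For each sensor, location and parameter, the log-likelihood ratio has a finite moment generating function near zero.*

(ii) *There is $T$ such that, for each $\theta\ne\theta^*$, any $T$ consecutive steps include a measurement by some sensor $i$ at a location $x$ with $p^i(\cdot|\theta,x)\ne p^i(\cdot|\theta^*,x)$.*

Gaussian models, and Poisson models with positive rates, satisfy (i). Under this assumption the relative entropies $K_k^i(\theta)$ take finitely many values. We write $K_{\min}$ for the least positive value and $K_{\max}$ for the largest.

### B. Distributed Bayesian Data Fusion

Starting from uniform priors, the algorithm of [1] uses a stochastic matrix $P_k$ to compute

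$$\pi_k^i(\theta)\propto p^i(z_k^i|\theta,x_k^i)\prod_{j}[\pi_{k-1}^j(\theta)]^{P_k[i,j]}.\tag{1}$$

The log-odds $y_k^i(\theta)=\log(\pi_k^i(\theta^*)/\pi_k^i(\theta))$, stacked over sensors, satisfy

$$y_k(\theta)=P_ky_{k-1}(\theta)+\ell_k(\theta),\qquad y_0(\theta)=0.\tag{2}$$

### C. Rényi Disparity

For positive distributions $p,q$ on $\Theta$, the Rényi divergence is

$$R_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_\theta p(\theta)^\alpha q(\theta)^{1-\alpha}.$$

Its limiting cases are the relative entropy $R_1$ and $R_\infty(p\|q)=\max_\theta\log(p(\theta)/q(\theta))$. It is nondecreasing in $\alpha$ [13]. The *disparity* of order $\alpha\in(0,\infty]$ is $d_\alpha(p,q)=R_\alpha(p\|q)+R_\alpha(q\|p)$. The orders $1/2$, $1$ and $\infty$ give a multiple of the Bhattacharyya distance, the Jeffreys divergence and Hilbert's projective metric. In particular,

$$d_\infty(\pi^i,\pi^j)=\max_\theta\,(y^i-y^j)(\theta)-\min_\theta\,(y^i-y^j)(\theta).\tag{3}$$

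## III. Problem Formulation

*Communication Network:* Sensors communicate over a deterministic sequence of undirected graphs $G_k=(V,E_k)$ with degrees at most $\Delta$. An edge of $E_k$ is *active* at time $k$.

**Definition III.1** (Recurrent Schedule). *The sequence is **periodically connected** if, for some $T$, the union of any $T$ consecutive graphs is connected. It is a **recurrent schedule of diameter $D$** if this union is always the same connected graph $G$, of diameter $D$.*

Every periodic schedule with a connected union is recurrent. By enlarging $T$, we use the same value here and in Assumption II.1.

*Trust Rule:* A trust rule is a pair $(\alpha,\psi)$, where $\psi:[0,\infty)\to(0,1]$ is nonincreasing and the *influence function*

$$\varphi(r)=r\psi(r)$$

is monotone for large $r$. For a fixed step size $0<\epsilon\le1/(2\Delta)$, it defines the Perron matrix

$$P_k[i,j]=\epsilon\,\psi\big(d_\alpha(\pi_{k-1}^i,\pi_{k-1}^j)\big),\qquad\{i,j\}\in E_k.\tag{4}$$

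The other off-diagonal entries are zero, and the rows sum to one. Thus $P_k$ is predictable, symmetric and stochastic, with diagonal at least $1/2$. Computing (4) requires no messages beyond those used in (1).

**Definition III.2** (Consistent Rule). *A trust rule is **consistent** on a graph sequence if, for every parameter space, measurement model and motion satisfying Assumption II.1, the network is uniformly consistent: $\pi_k^i(\theta^*)\to1$ for all $i$, with probability 1 (w.p.1).*

*Faulty Sensors:* In a *biased Gaussian network*, the sensors are static. Sensor $i$ runs (1) with the model $\mathcal N(\mu^i(\theta),1)$, while its measurements are drawn from $\mathcal N(\mu^i(\theta^*)+o^i,1)$, independently across sensors and time. It is *healthy* if $o^i=0$ and *faulty* otherwise. It *distinguishes* $\theta$ if $v^i(\theta):=\mu^i(\theta^*)-\mu^i(\theta)\ne0$. For independent standard Gaussian variables $\xi_k^i$,

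$$\ell_k^i(\theta)=\bar\ell^i(\theta)+v^i(\theta)\xi_k^i,\qquad\bar\ell^i(\theta)=\tfrac12v^i(\theta)^2+o^iv^i(\theta).\tag{5}$$

**Definition III.3** (Fault Rejection). *A trust rule **rejects faults** if, in every biased Gaussian network, $\pi_k^i(\theta)\to0$ w.p.1 whenever sensor $i$ is healthy and distinguishes $\theta$.*

This asks that cooperation never destroy what a healthy sensor would have learned alone, whatever the graph and the number of faults.

**Problem 1.** *Determine which trust rules are consistent and which reject faults.*

## IV. Transport of Evidence under Dynamic Trust

### A. Doubly Stochastic Averaging

Both lemmas below rest on the classical fact that a doubly stochastic matrix cannot increase $\sum_if(u^i)$ when $f$ is convex. See [14] for the use of such comparison functions with products of stochastic matrices.

**Lemma IV.1.** *Let $e_0=0$ and $e_k=P_ke_{k-1}+\zeta_k$ in $\mathbb R^N$, where $P_k$ is predictable and doubly stochastic. If $\lambda>0$ and $\mathbb E[\exp(\lambda\zeta_k^i)|\mathcal F_{k-1}]\le1$ for all $i,k$, then*

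$$\Pr[e_k^i\ge b\text{ for some }i,k]\le N\exp(-\lambda b).$$

*Proof.* By convexity, $\sum_i\exp(\lambda e_k^i)$ is a nonnegative supermartingale starting at $N$. Apply Ville's maximal inequality. □

**Lemma IV.2.** *Let $u_s\ge0$ and $u_k=P_ku_{k-1}$ for $k>s$, where each $P_k$ is doubly stochastic with diagonal at least $1/2$. Put $\kappa=(2N)^{-N}$.*

(i) *For all $i$ and $k\ge s$, $u_k^i\ge\kappa u_s^i$.*

(ii) *If $i\ne j$ and $W=\sum_{t=s+1}^{s'}P_t[i,j]$, then $u_k^i\ge\kappa^2u_s^j\,W/(N+W)$ for all $k\ge s'$.*

*Proof.* For each $\sigma\ge0$, the quantity $M_\sigma=\sum_l\min(u_k^l,\sigma)$ is nondecreasing in $k$.

(i) Suppose that at some time $h$ coordinates, including $i$, are at least $\sigma>0$. Consider the first later time, if any, at which $u^i<\sigma/N$. The bound on the diagonal gives $u^i\ge\sigma/(2N)$ at that time. Since $M_\sigma\ge h\sigma$, at least $h$ coordinates are at least $\sigma/N$, and $i$ is not among them. Hence $h+1$ coordinates, including $i$, are at least $\sigma/(2N)$. Starting from $h=1$ and $\sigma=u_s^i$, this can happen at most $N-1$ times, which proves (i).

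(ii) By (i), $u_t^j\ge B:=\kappa u_s^j$ for all $t\ge s$. Let $\sigma=\max_{s<t\le s'}u_t^i$. If $\sigma<B$, then for $s<t\le s'$,

$$\min(u_t^i,\sigma)=u_t^i\ge\sum_lP_t[i,l]\min(u_{t-1}^l,\sigma)+P_t[i,j](B-\sigma).$$

So $M_\sigma$, which lies in $[0,N\sigma]$, increases by at least $W(B-\sigma)$. This gives $\sigma\ge BW/(N+W)$, a bound that also holds if $\sigma\ge B$. Apply (i) from the time at which $\sigma$ is attained. □

### B. The Evidence Process

Suppose Assumption II.1 holds. Define the *evidence* against $\theta$ by replacing each log-likelihood ratio in (2) with its mean, while keeping the realized matrices:

$$m_k(\theta)=P_km_{k-1}(\theta)+K_k(\theta),\qquad m_0(\theta)=0.$$

Then $0\le m_k^i\le K_{\max}k$.

Fix $\delta\in(0,1)$. Each variable $\pm(\ell_k^i-K_k^i)-\delta K_k^i$ has one of finitely many conditional laws, and either vanishes or has negative mean. By the light tails, Lemma IV.1 applies to all of them with a common $\lambda>0$. Hence, with probability at least $1-2N|\Theta|e^{-\lambda b}$,

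$$|y_k^i(\theta)-m_k^i(\theta)|\le\delta m_k^i(\theta)+b\qquad\text{for all }i,k,\theta.\tag{6}$$

For unit-variance Gaussian models, $\ell\sim\mathcal N(K,2K)$, so $\lambda=\delta$ works whatever the means are.

Taking $\delta=1/2$, we see that (6) holds w.p.1 for some finite random $b$. Uniform consistency therefore follows once $m_k^i(\theta)\to\infty$ for all $i$ and $\theta\ne\theta^*$. Moreover, (3) and (6) give a finite random $C$ such that

$$\pi_k^i(\theta^*)\ge\frac{e^{-b}}{|\Theta|},\qquad d_\alpha(\pi_{k-1}^i,\pi_{k-1}^j)\le d_\infty(\pi_{k-1}^i,\pi_{k-1}^j)\le Ck.\tag{7}$$

Call the epoch $(2^n,2^{n+1}]$, with $2^n\ge NT$, *good at level $a_n$* if it contains at most $2^n/(4NT)$ times at which some active edge has weight below $a_n$.

**Lemma IV.3.** *On a recurrent schedule of diameter $D$, there is $c>0$ such that, for any levels $a_n>0$, all $i$ and all $\theta\ne\theta^*$,*

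$$m_k^i(\theta)\ge c\sum_{n\text{ good},\ 2^{n+1}\le k}2^n\min(1,2^na_n)^D.\tag{8}$$

*On any periodically connected sequence, (8) holds with $N-1$ in place of $D$.*

*Proof.* Within a good epoch, take $N$ consecutive parts, each made of $L=\lfloor2^n/(NT)\rfloor$ windows of length $T$. The epoch has at most $L/2$ exceptional times. By linearity, let $u$ be the contribution to $m(\theta)$ of the inputs received in the first part. Some sensor $j$ receives total input at least $LK_{\min}/N$ there. By Lemma IV.2(i), $u^j\ge\kappa LK_{\min}/N$ at the end of that part.

Join $j$ to $i$ by a path in $G$ with at most $D\le N-1$ edges, and assign the remaining parts to these edges in order. Each edge has total weight at least $La_n/2$ during its part. By Lemma IV.2(ii), crossing it multiplies the lower bound on $u$ by at least a constant times $\min(1,2^na_n)$, and the resulting bound holds at all later times. Contributions from different epochs add, which gives (8).

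On a periodically connected sequence, every window contains an active edge leaving any nonempty proper set of sensors. In each part, some edge leaving the set already reached therefore has total weight at least $La_n/(2N^2)$. After $N-1$ parts, every sensor has been reached. □

## V. Convergence Analysis

### A. Uniform Consistency

**Theorem V.1** (Integral Test). *A trust rule is consistent on a recurrent schedule of diameter $D$ if and only if*

$$\int_1^\infty\varphi(r)^\nu\,dr=\infty,\qquad\nu=\begin{cases}0,&0<\alpha<1,\\1,&\alpha=1,\\D,&1<\alpha\le\infty.\end{cases}\tag{9}$$

*If (9) fails, there are healthy static Gaussian networks with $|\Theta|=3$ that satisfy Assumption II.1 and are inconsistent with probability arbitrarily close to one. On any periodically connected sequence, (9) with $D=N-1$ is sufficient.*

*Proof.* Steps 1 and 2 prove sufficiency, and Step 3 proves necessity.

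**(Step 1).** If $\alpha<1$, keeping only the term $\theta^*$ in $R_\alpha$ and using (7) gives

$$d_\alpha\le2(b+\log|\Theta|)/(1-\alpha).$$

All epochs are then good at one positive level, and (8) diverges.

For any $\alpha$, (7) shows that all epochs are good at levels $a_n=\epsilon\psi(C2^{n+1})$. Thus (8) diverges if

$$\sum_n2^n\min\big(1,\varphi(C2^{n+1})\big)^D=\infty.$$

Since $\varphi$ is eventually monotone, this follows from $\int_1^\infty\varphi^D=\infty$ by Cauchy condensation. This settles $\alpha>1$, and also $\alpha=1$ unless $\varphi(r)\to0$.

**(Step 2).** Let $\alpha=1$, $\int_1^\infty\varphi=\infty$, and let $\varphi$ be nonincreasing beyond some $r_0\ge16$. We show that large disparities are rare. The idea is to use the logarithmic score of [1] while retaining the normalizing constants

$$Z_k^i=\sum_\theta\prod_j[\pi_{k-1}^j(\theta)]^{P_k[i,j]}\le1.$$

Put $S_k=-\sum_i\log\pi_k^i(\theta^*)\ge0$. Since $P_k$ is doubly stochastic, fusion changes this score by $\sum_i\log Z_k^i$. Each Bayesian update then lowers its conditional mean by a relative entropy. Hence

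$$\mathbb E[S_k|\mathcal F_{k-1}]\le S_{k-1}-\sum_i(1-Z_k^i),$$

and consequently

$$\sum_k\sum_i(1-Z_k^i)<\infty\quad\text{w.p.1}.\tag{10}$$

Call time $k$ *bad* if some active edge $\{i,j\}$ has disparity $d>r_0$. Write $p=\pi_{k-1}^i$ and $q=\pi_{k-1}^j$, labeled so that $R_1(p\|q)\ge d/2\ge8$. Set

$$w=\frac{P_k[i,j]}{P_k[i,i]+P_k[i,j]}\in[\epsilon\psi(d),\tfrac12],\qquad h(t)=1-\sum_\theta p(\theta)^{1-t}q(\theta)^t.$$

Grouping the factors $i$ and $j$ in the arithmetic–geometric mean inequality gives

$$1-Z_k^i\ge(P_k[i,i]+P_k[i,j])h(w)\ge h(w)/2.$$

The function $h$ is concave and vanishes at $0$ and $1$. Therefore $h(w)\ge h(w')/2$ for $w'=\min(w,1/(Ck))$.

By (7), $|w'\log(p/q)|\le1$. We have $1-e^{-t}\ge t/2$ on $[0,1]$ and $1-e^{-t}\ge2t$ on $[-1,0]$. Also $\sum_\theta p\log^+(q/p)\le1$. Together these yield

$$h(w')\ge w'\big(\tfrac12R_1(p\|q)-2\big)\ge w'd/8.$$

Since $r_0<d\le Ck$, every bad time contributes to (10) at least

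$$\omega_k=\tfrac1{32}\min\big(\epsilon\varphi(Ck),\,1/(Ck)\big).$$

The sequence $\omega_k$ is eventually nonincreasing. Moreover, $\sum_n2^n\omega_{2^{n+1}}=\infty$, because $\sum_n2^n\varphi(C2^{n+1})=\infty$. By (10), infinitely many epochs must contain at most $2^n/(4NT)$ bad times. These epochs are good at level $\epsilon\psi(r_0)$, so (8) diverges.

**(Step 3).** Suppose (9) fails, so that $\alpha\ge1$. Choose a sensor $i_0$ at distance $D$ from another sensor. Let layer $l$ consist of the sensors at distance $l$ from $i_0$ in $G$. Take $\Theta=\{\theta^*,\theta_1,\theta_2\}$ and unit-variance Gaussian models whose means are all zero, except that

$$\mu^i(\theta_1)=\sqrt{2K}\ \text{ on even layers},\qquad\mu^{i_0}(\theta_2)=-\sqrt{2K}.$$

Assumption II.1 holds. For $\alpha>1$, put $\alpha'=\alpha/(\alpha-1)$, with $\infty'=1$, and $\delta=1/(8\alpha')$. For $\alpha=1$, put $\delta=1/8$. Choose $b$, independently of $K$, so that (6) has probability as close to one as desired. We work on that event.

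Let $B_k=\delta Kk$ if $\alpha>1$, and $B_k=1$ if $\alpha=1$. We claim that, for large $K$ and all $k\ge1$,

$$m_k^j(\theta_1)\ge(1-\delta)Kk\ \text{ on even layers},\qquad m_k^i(\theta_1)\le B_k\ \text{ on odd layers}.\tag{11}$$

This holds at $k=1$. Suppose it holds at time $k$, and let $p$ and $q$ be estimates in an odd and an even layer, respectively. By (6),

$$p(\theta_1)\ge\tfrac13e^{-2B_k-2b},\qquad q(\theta_1)\le e^{b-Kk/2}.$$

Substitute these bounds into

$$R_\alpha(p\|q)\ge\alpha'\log p(\theta_1)-\log q(\theta_1)\quad(\alpha>1),$$

$$R_1(p\|q)\ge-p(\theta_1)\log q(\theta_1)-\log3.$$

In both cases $d_\alpha(p,q)\ge cKk$ for large $K$, with $c>0$ independent of $K$ and $k$. At time $k+1$, each sensor therefore gives other layers a total weight of at most $\chi_k=\psi(cKk)$.

Now suppose (11) holds up to time $k$, and put $\Lambda_k=\sum_{t\le k}Kt\chi_t$. Since $0\le m_t\le Kt$, the evidence against $\theta_1$ at time $k+1$ is at least $K(k+1)-\Lambda_k$ on even layers and at most $\Lambda_k$ on odd layers. Monotonicity of $\psi$ gives

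$$\Lambda_k\le\frac kc\int_0^\infty\psi,\qquad\Lambda_k\le\frac2{c^2K}\int_0^\infty\varphi.$$

For $\alpha>1$, the first integral is finite by Hölder's inequality. For $\alpha=1$, the second is finite by hypothesis. In either case $\Lambda_k\le B_k\le\delta Kk$ for large $K$, which completes the induction.

If $\alpha=1$, then (6) and (11) keep $y_k^i(\theta_1)$ bounded on odd layers, and consistency fails.

If $\alpha>1$, let $U_l(k)$ be the maximum of $m_k^i(\theta_2)$ over layers $l,\dots,D$. Then $U_0(k)\le Kk$. For $l\ge1$ we have $U_l(1)=0$ and

$$U_l(k+1)\le U_l(k)+\chi_kU_{l-1}(k).$$

Put $f(k)=k\chi_k$ and $g_l(k)=U_l(k)/k$. Then $f\in\ell^D$, $g_0\in\ell^\infty$, and

$$g_l(k)\le\frac1k\sum_{t\le k}f(t)g_{l-1}(t).$$

Hardy's inequality states that the running averages of an $\ell^p$ sequence belong to $\ell^p$ when $p>1$ [15]. Applying Hölder's and Hardy's inequalities alternately gives $g_l\in\ell^{D/l}$ for $1\le l<D$, and finally $fg_{D-1}\in\ell^1$. Thus $U_D$ is bounded. By (6), $y_k^i(\theta_2)$ stays bounded in layer $D$, and consistency fails. □

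*Remark 1.* In Step 3 the communication graph is periodically connected, the priors are positive, and the three likelihoods of $i_0$ are linearly independent. The cooperative consistency conditions of [1] therefore do not by themselves cover disparity-based trust. For $\alpha>1$, the diameter enters because differences in confidence about $\theta_1$ weaken every link that the evidence about $\theta_2$ must cross.

### B. Fault Rejection

A faulty sensor can pull strongly on a neighbor whose estimate is close to its own. The next lemma shows that, when $\varphi(r)\to0$, this pull vanishes on average.

Fix $\theta$ in (5) and drop it from the notation. Note that $\bar\ell^i\ne0$ implies $v^i\ne0$. For nonempty $U\subseteq V$ and $\eta\in(0,1]$, an *$\eta$-system on $U$* is a process in $\mathbb R^U$, with any initial value, that satisfies

$$y_k=P_ky_{k-1}+u_k+\bar\ell+w_k,\qquad w_k^i=v^i\xi_k^i.$$

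Here $P_k$ and $u_k$ are predictable, $|u_k^i|\le\eta$, and $P_k$ is symmetric and stochastic with $P_k[i,j]\le\psi(|y_{k-1}^i-y_{k-1}^j|)$ for $i\ne j$. The *pull* is $f_k=(P_k-I)y_{k-1}$.

**Lemma V.2.** *Suppose $\varphi(r)\to0$. For each $U$ and $\delta>0$, there are $\eta$ and $\tau_0$ such that every $\eta$-system on $U$ satisfies*

$$\mathbb E\Big[\Big|\sum_{k=1}^\tau f_k^i\Big|\,\Big|\,\mathcal F_0\Big]\le\delta\tau\qquad(i\in U,\ \tau\ge\tau_0).$$

*Proof.* Let $\bar\varphi(g)=\sup_{r\ge g}\varphi(r)$, so that $|f_k^i|\le C_0:=N\bar\varphi(0)$. We use induction on $|U|$. For $|U|=1$ the pull is zero. Otherwise, let $\eta_1,\tau_1$ serve for $\delta$ and all nonempty proper subsets, and divide time into blocks of length $\tau_1$.

Each increment of $y^i$ has size at most $C_0+1+|\bar\ell^i|+|w_k^i|$. We can therefore choose $g$ so large that $N\bar\varphi(g/2)\le\min(\delta,\eta_1/2)$ and that, with conditional probability at least $1-\delta$, no coordinate moves by more than $g/4$ during a block. Take $\eta\le\min(\delta,\eta_1/2)$.

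Call a state *split* if its sorted coordinates have a gap of at least $g$. A state that is not split has range less than $Ng$.

Consider a block that starts in a split state. Until some coordinate has moved by more than $g/4$, the sensors on each side of the gap form an $\eta_1$-system, with the pull across the gap included in $u_k$. Continue these two systems afterward with $P_k=I$ and $u_k=0$, and apply the induction hypothesis. The absolute total pull on a sensor over the block then has conditional mean at most

$$(2+C_0)\delta\tau_1.\tag{12}$$

The three contributions are the internal pull, the pull across the gap, and the exceptional event. It remains to handle states that are not split.

*Case 1: the drifts $\bar\ell^i$, $i\in U$, are not all equal.* After a change of sign if needed, their maximum is positive. Let $S$ be the set attaining it, and let $6\gamma$ be its lead over the largest drift in $S'=U\setminus S$. Require $\eta\le\gamma$, and choose $g'\ge g$ with $N\bar\varphi(g')\le\gamma$.

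Start at time $0$ from any state that is not split. Obtain $Q_k$ from $P_k$ by moving the weights between $S$ and $S'$ to the diagonal. Put $e_1=0$ and $e_k=Q_ke_{k-1}+w_k$. Lemma IV.1, applied to $\pm w_k^i-\gamma$, gives a constant $b$ such that

$$|e_k^i|\le b+\gamma(k-1)\quad\text{for all }i,k$$

with probability at least $1/2$ given $\mathcal F_1$. Every sensor in $S$ has nondegenerate Gaussian noise. So, with probability bounded below uniformly in the initial state, the first step produces

$$\min_Sy_1-\max_{S'}y_1\ge g'+2b.$$

Suppose both events occur. While the gap between $S$ and $S'$ is at least $g'$, the pull across it is at most $\gamma$. The corresponding gap of $y-e$ then grows by at least $6\gamma-4\gamma=2\gamma$ per step. This offsets the bound on $e$, so by induction the gap of $y$ never falls below $g'$.

Thus each block starting in a state that is not split is the last such block with conditional probability at least some fixed $p_0>0$. The expected number of these blocks is at most $1/p_0$. With (12), the expectation in the lemma is at most $(2+C_0)\delta\tau+C_0\tau_1(1+1/p_0)$.

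*Case 2: the drifts are all equal.* Use (12) until the first block that starts in a state that is not split, at time $\sigma$. If $\sigma<\tau$, put $e_\sigma=0$ and $e_k=P_ke_{k-1}+w_k$. Since $\|P_k\|_2\le1$, we have $\mathbb E[\|e_\tau\|_2^2|\mathcal F_\sigma]\le\|v\|_2^2\tau$. By linearity,

$$|y_\tau^i-y_\sigma^i-(\tau-\sigma)\bar\ell^i-e_\tau^i|\le Ng+\eta\tau.$$

The absolute total pull after $\sigma$ therefore has mean at most $Ng+2\eta\tau+2\|v\|_2\sqrt\tau$.

In both cases the bound is at most $(5+C_0)\delta\tau$ for large $\tau$. Rescaling $\delta$ completes the induction. □

**Theorem V.3** (Fault Rejection Conditions). *A trust rule rejects faults if and only if $\alpha=\infty$ and $\varphi(r)\to0$. In that case, in every biased Gaussian network,*

$$\lim_{k\to\infty}y_k^i(\theta)/k=\bar\ell^i(\theta)\quad\text{w.p.1, for all }i,\theta.\tag{13}$$

*That is, each sensor has the exponential rate it would have in isolation.*

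*Proof.* **(Step 1).** Let $\alpha=\infty$ and $\varphi(r)\to0$. Comparing $\theta$ with $\theta^*$ in (3) gives $d_\infty\ge|y^i(\theta)-y^j(\theta)|$. Hence (2) is an $\eta$-system on $V$ for every $\eta$.

Apply Lemma V.2 to consecutive blocks of length $\tau_0$. The block sums of the pull are bounded, so the martingale strong law gives $\limsup_k|\sum_{t\le k}f_t^i|/k\le\delta$ w.p.1. Since $\delta$ is arbitrary, the strong law for $w^i$ yields (13). A healthy sensor that distinguishes $\theta$ has $\bar\ell^i(\theta)>0$, so $\pi_k^i(\theta)\le e^{-y_k^i(\theta)}\to0$.

**(Step 2).** For necessity, take two permanently connected sensors and $\Theta=\{\theta^*,\theta\}$. Both distinguish $\theta$. Sensor 1 is healthy with drift $K>0$, and sensor 2 is biased to have drift $-3K$. The sum $s_k=y_k^1+y_k^2$ is a random walk with drift $-2K$. The difference $r_k=y_k^1-y_k^2$ satisfies

$$r_k=(1-2P_k[1,2])r_{k-1}+\rho_k,$$

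where the $\rho_k$ are i.i.d. Gaussian with mean $4K$.

Suppose $\alpha=\infty$ but $\varphi\not\to0$. Then $\varphi\ge\varphi_0>0$ beyond some $\bar r>0$. Choose $K$ with $4K<2\epsilon\varphi_0$. Since the disparity used at time $k$ is $|r_{k-1}|$,

$$r_k\le\max(\bar r,\ r_{k-1}-2\epsilon\varphi_0)+\rho_k.$$

Iterating gives

$$r_k\le\bar r+2\epsilon\varphi_0+\max_{t\le k}\sum_{l=t}^k(\rho_l-2\epsilon\varphi_0).$$

By the strong law, $\limsup r_k/k\le0$. Hence $y_k^1=(s_k+r_k)/2\to-\infty$ w.p.1.

**(Step 3).** Suppose $\alpha<\infty$. Use the same network and put $a=\max(\alpha,2)$. If

$$s_k\le-(2a+1)|r_k|,\tag{14}$$

then both log-odds are at most $-a|r_k|$, and

$$\sum_\vartheta\pi_k^1(\vartheta)^a\pi_k^2(\vartheta)^{1-a}\le(1+e^{y_k^2})^{a-1}(1+e^{y_k^1+(a-1)r_k})\le2^a.$$

By symmetry, $d_\alpha\le d_a\le4\log2<3$. So (14) implies $|r_{k+1}|\le(1-\gamma)|r_k|+|\rho_{k+1}|$, where $\gamma=2\epsilon\psi(3)\in(0,1]$.

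Let $\delta=\gamma K/(2a+1)$. By the strong law, there is $C\ge1$ such that, with positive probability,

$$|\rho_k|\le C+\delta k\quad\text{and}\quad s_k-s_1\le C-Kk\qquad\text{for all }k\ge2.$$

Independently, with positive probability, $|r_1|\le1$ and $s_1\le-C-(2a+1)C/\gamma$. On these two events, induction gives both (14) and $|r_k|\le(C+\delta k)/\gamma$ for every $k\ge1$. Therefore $y_k^1\le as_k/(2a+1)\to-\infty$, and the healthy sensor converges to $\theta$. □

*Remark 2.* Finite orders fail because two sensors that are confident in the same wrong parameter have small disparity, even while their measurements keep contradicting each other. The order $\infty$ still registers that contradiction.

The two mechanisms combine to protect healthy sensors that depend on cooperation.

**Corollary V.4** (Fault Containment). *Let $\alpha=\infty$, $\varphi(r)\to0$ and $\int_1^\infty\varphi^D=\infty$. Consider a biased Gaussian network on a recurrent schedule of diameter $D$. Suppose that some healthy sensor distinguishes $\theta$, and that every healthy neighbor of a faulty sensor does so. Then $\pi_k^i(\theta)\to0$ w.p.1 for every healthy sensor $i$.*

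*Proof.* Let $H$ be the set of healthy sensors that distinguish $\theta$, and $U$ the other healthy sensors. By (13), there is $c>0$ such that, w.p.1, $y_k^j(\theta)\ge ck$ on $H$ for large $k$. Also, all disparities are at most $Ck$ for some finite random $C$. Thus all epochs are good at levels $a_n=\epsilon\psi(C2^{n+1})$.

Fix a large $n$. For $k\ge2^n$, put $\tilde y_k^i=\min(y_k^i(\theta),c2^n)$ on $H\cup U$. Let $Q_k$ be the restriction of $P_k$ to this set, with the weights of faulty sensors moved to the diagonal. Then $\tilde y_k\ge Q_k\tilde y_{k-1}$ for $k>2^n$. On $H$ this holds because $\tilde y$ equals its cap. On $U$ it holds by concavity, since these sensors have no input and no faulty neighbor.

Let $\lambda_n=\min_i\tilde y_{2^n}^i$. It follows that $y_k^i(\theta)\ge\lambda_n$ for all healthy $i$ and $k\ge2^n$.

Every sensor of $U$ is joined to $H$ by a path of healthy sensors with at most $D$ edges. Compare $\tilde y-\lambda_n$ with the solution of $u_k=Q_ku_{k-1}$ that has the same value at time $2^n$. The path argument of Lemma IV.3 gives a constant $c'>0$ with

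$$\lambda_{n+1}\ge\lambda_n+c'(c2^n-\lambda_n)\min(1,2^na_n)^D.$$

The sequence $\lambda_n$ is nondecreasing. If it were bounded, these increments would have an infinite sum. Hence $\lambda_n\to\infty$. □

*Remark 3.* Some condition on the neighbors of faulty sensors is unavoidable. Suppose an uninformative sensor's only partner has bias $\mu(\theta)-\mu(\theta^*)$, with $\Theta=\{\theta^*,\theta\}$. The pair behaves exactly like a healthy network whose true parameter is $\theta$, so every consistent rule leads it to $\theta$.

## VI. Examples

For $\psi(r)=(1+r)^{-\beta}$ with $\beta\ge0$, on a recurrent schedule of diameter $D$, Theorems V.1 and V.3 give the following.

| Disparity | Consistent | Rejects faults |
|---|---|---|
| $\alpha<1$ (e.g., Bhattacharyya) | every $\beta$ | never |
| $\alpha=1$ (Jeffreys) | $\beta\le2$ | never |
| $1<\alpha<\infty$ | $\beta\le1+1/D$ | never |
| $\alpha=\infty$ (Hilbert) | $\beta\le1+1/D$ | $\beta>1$ |

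The five-sensor schedule simulated in [1] has $D=2$ and $\Delta=2$. With $\epsilon\le1/4$, a power law has both properties there exactly when $\alpha=\infty$ and $1<\beta\le3/2$.

This interval shrinks as the diameter grows, so no power law has both properties on all networks. In contrast, the rule

$$\alpha=\infty,\qquad\psi(r)=\frac1{(1+r)\log(e+r)}$$

has $\varphi(r)\sim1/\log r$. It rejects faults and is consistent on every undirected periodically connected network.

Rejection has a cost in speed. By (13), a Gaussian sensor that does not distinguish $\theta$ has log-odds $o(k)$ against it. Under Assumption II.1, (6) and (8) still give $-\log\pi_k^i(\theta)\ge ck^{1-D(\beta-1)}$ for $1<\beta<1+1/D$, and $-\log\pi_k^i(\theta)\ge ck/(\log k)^D$ for the logarithmic rule. These bounds hold on recurrent schedules, for $\theta\ne\theta^*$ and large $k$, with a random $c>0$.

## VII. Conclusion and Future Work

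For mutual trust based on Rényi disparity, this paper gave an exact test for uniform consistency on recurrent undirected schedules, and exact conditions for rejecting constant biases in static Gaussian sensors. Both goals can be met, but only with Hilbert's projective metric and an influence function that tends to zero while its $D$th power remains nonintegrable. The fault rejection results are asymptotic and use the unboundedness of Gaussian noise. The time needed to detach from a faulty sensor, asymmetric trust, and adversarial faults remain to be studied.
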